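# Escaping Saddle Points in Federated Learning with Nearly Optimal Communication at Every Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated round samples $p$ of $P$ clients and lets each take $K$ local steps. We study how many rounds are needed to find an $(\varepsilon,\delta)$-second-order stationary point when client Hessians differ by at most $\zeta$. With $\gamma=\min\{\delta,\sqrt{\rho\varepsilon}\}$, the FLEDGE method of Oko et al. uses $\tilde O((L/K+\zeta)\rho^2\Delta\gamma^{-4})$ rounds and needs $p\gtrsim\sqrt P+\zeta^2/\delta^2$.

We give a method that works for every $p\ge1$. For $p\ge P^{3/4}$ it uses $\tilde O((\sqrt L/K+\sqrt\zeta)\rho^2\Delta\gamma^{-7/2})$ rounds after initialization. When $\delta\lesssim\zeta$ or $\delta\ge\sqrt{\rho\varepsilon}$, we prove a lower bound that matches our upper bound up to logarithms, for all $p$ and $K$. It holds for all randomized algorithms, in polynomial dimension. The finite-sum gradient complexity under Hessian heterogeneity follows as a special case.

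## 1. Introduction

In federated learning, clients minimize the average of their losses through a server, and communication rounds are the scarce resource. Local steps save rounds when the clients have similar Hessians. Sampling the clients makes each round cheaper, but adds noise.

Oko, Akiyama, Murata and Suzuki [1] control both effects with the estimator SLEDGE and its federated version FLEDGE. Call $x$ an $(\varepsilon,\delta)$-SOSP if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\delta I$. Let $L$ and $\rho$ be the Lipschitz constants of the gradients and Hessians, let $\Delta$ bound the initial gap, and put
$$\gamma=\delta\wedge\sqrt{\rho\varepsilon},\qquad N=\rho^2\Delta/\gamma^3 .$$
The SOSP bounds in their Theorem 1 (for $n$ components) and Theorem 2 are
$$\tilde O\Big(n+\frac{L\rho^2\Delta}{\gamma^4}\Big(\sqrt n+\frac{\zeta^2}{\delta^2}\Big)\Big)\ \text{gradients},\qquad \tilde O\Big(1+\frac{\rho^2\Delta}{\gamma^4}\Big(\frac LK+\zeta\Big)\Big)\ \text{rounds}.\tag{1}$$
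The second needs $p\gtrsim\sqrt P+\zeta^2/\delta^2$. To our knowledge it is still the best bound in this federated model.

For finite sums, Q. Zhou [3] recently settled the case $\delta=\sqrt{\rho\varepsilon}$ under averaged smoothness. Those bounds do not improve when $\zeta\ll L$, and they do not address rounds or local steps. Under individual smoothness they leave a gap of $n^{1/4}$ at high accuracy.

### 1.1. Contributions

First, we improve both bounds in (1). Our method, LADDER, lowers the exponent of $1/\gamma$ from $4$ to $7/2$ at high accuracy and removes the restriction on $p$. Every term involving the number of clients is free of $L$. The method stores $O(1)$ vectors and one bit per client.

Second, we prove matching lower bounds under the assumptions of [1], with independent tolerances $\varepsilon$ and $\delta$. At high accuracy and with enough local steps, they show that sampling costs no extra rounds exactly when $p\gtrsim P^{3/4}$, up to logarithms.

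LADDER has nested loops. It shares the access model of [1], in which a round sees only a random sample of clients. We do not change the first-order and PL bounds that [1] proves without a Lipschitz Hessian, and we report no experiments.

## 2. LADDER: Halving the Shift for Finite Sums

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $f(x^0)-\inf f\le\Delta$. As in [1], each $f_i$ is $L$-smooth and has a $\rho$-Lipschitz Hessian, and $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta\le2L$. We assume $\gamma\le L$ and $N\ge1$.

The letters $c,C$ denote positive absolute constants. For a failure probability $\nu$, put $\iota=\lceil C\log(2dnNL/(\gamma\nu))\rceil$ and $\eta=1/(100\iota)$. The notation $\tilde O$ hides powers of $\iota$.

### 2.1. Algorithm description

Write $H=\nabla^2f(x)$ at the current point. A shift $\lambda$ is *safe* if $H\succeq-\frac\lambda2I$. For safe $\lambda\ge\gamma$ we use two subroutines.

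- $\mathrm{Solve}(\lambda,g)$ returns $u$ with
$$\|(H+\lambda I)u-g\|\le\eta\lambda\|u\|,\quad\text{hence}\quad\|u-(H+\lambda I)^{-1}g\|\le2\eta\|u\|.\tag{2}$$
- $\mathrm{Test}(\lambda)$ either returns a unit vector $e$ with $e^\top He\le-\lambda/10$, or *passes*, in which case $\lambda/2$ is safe.

We also maintain an estimate $v$ with $\|v-\nabla f(x)\|\le\varepsilon/500$. Section 3 and Appendix C implement all three using only gradients.

**Algorithm 1 (LADDER).** Put $\lambda_j=2^{2-j}L$, $r=\frac1{16}\sqrt{\varepsilon/\rho}$ and $h=\gamma/(4\rho)$. Starting from $x^0$, repeatedly take one of the following steps.

1. *Descent step, if $\|v\|>\varepsilon/2$.* For $j=0,1,\dots$, compute $u_j=\mathrm{Solve}(\lambda_j,-v)$. Stop at the first rule that applies:
   - (a) if $\|u_j\|\ge r$, move by $ru_j/\|u_j\|$;
   - (b) if $\lambda_j\|u_j\|\le\varepsilon/8$, move by $u_j$;
   - (c) if $\mathrm{Test}(\lambda_j)$ returns $e$, move by $\pm re$, choosing the sign so that $\langle v,\pm e\rangle\le0$.
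2. *Curvature step, otherwise.* Run $\mathrm{Test}(\lambda_j)$ for $j=0,1,\dots$ while $\lambda_j>2\gamma$. At the first returned $e$, move by $\pm he$ with a random sign. If all tests pass, output $x$.

A run that exceeds its budget is restarted from $x^0$.

### 2.2. Convergence analysis

The algorithm takes $O(N)$ steps, so the main question is the cost of a shifted linear system. For $\lambda\gg\zeta$, any single component is an adequate substitute for $H$. For $\lambda\ge\zeta/\sqrt n$, sampling suffices. Only smaller shifts need all components. One accelerated recursion reduces each range to the previous one.

Call the parameters *nondegenerate* if $n\ge2$, $L\ge C\gamma$, $N\ge C$ and $\Delta\ge2\varepsilon^2/L$.

**Theorem 1.** *With probability $1-\nu$, LADDER finds an $(\varepsilon,\delta)$-SOSP using $\tilde O(\mathcal G)$ component gradients, where*
$$\mathcal G=n+\Delta\Big(\frac{\zeta\sqrt n}{\varepsilon^2}\wedge\frac{n\sqrt\rho}{\varepsilon^{3/2}}\Big)+\frac{\rho^2\Delta\sqrt L}{\gamma^{7/2}}+\rho^2\Delta\Big(\frac{\zeta^2}{\gamma^5}\wedge\frac{n^{3/4}\sqrt\zeta}{\gamma^{7/2}}\Big).$$
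*For nondegenerate parameters, every randomized first-order algorithm with success probability $2/3$ needs $\Omega(\mathcal G)$ queries in the worst case.*

Since $\mathcal G=O(n+\rho^2\Delta(\sqrt{L\gamma}+\zeta\sqrt n)\gamma^{-4})$, this is never worse than (1), up to logarithms.

## 3. LADDER for Federated Learning

Now $n=P$, and each $f_i$ is an average of losses $f_{i,j}$. These are $L$-smooth, have $\rho$-Lipschitz Hessians, and satisfy $\|\nabla f_{i,j}-\nabla f_i\|\le\sigma$.

In a round, the server exchanges messages with a uniformly random set of $p$ clients, and each takes at most $K$ local steps. A local step draws $b$ losses with replacement and evaluates their gradients at two points.

With $\omega=2(L\wedge\sqrt{\sigma\rho})$, we assume
$$PKb\ge\frac{\sigma^2}{\varepsilon^2}\vee\frac{\omega^2}{\delta^2},\qquad Kb\,\zeta^2\ge\omega^2.\tag{3}$$
The first condition follows, up to constants, from the hypotheses of the formal FLEDGE theorem [1, Theorem 28]. The second can always be arranged by enlarging $\zeta$ to $\zeta\vee\omega/\sqrt{Kb}$.

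A *difference of size $s$* estimates $\nabla f(x')-\nabla f(x)$ by averaging vectors $\nabla f_{i,j}(x')-\nabla f_{i,j}(x)$. There are three kinds, each with a noise coefficient $V$.

| Kind | Averaged over | $V$ |
|---|---|---|
| local | $s$ local steps | $K\zeta^2$ |
| sampled | $s$ sampled clients, with $Kb$ losses each | $5\zeta^2$ |
| swept | $s$ sweeps | $4\gamma^2$ |

A *sweep* runs ordinary rounds until every client has appeared, and uses $Kb$ losses from each first appearance. For local work, the server hands the algorithm's state to one sampled client. That client continues the algorithm for $K$ local steps, or until a nonlocal operation is needed. No client has to remain available between rounds.

Put $c_0=10^{-5}$ and $\tau=c_0\eta\gamma/(3\rho)$. Let $\mathrm{Prod}(u)$ be $\|u\|/\tau$ times a difference between $x$ and $x+\tau u/\|u\|$. Set $\mathrm{Prod}(0)=0$, still consuming the random draws.

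**Algorithm 2 ($\mathrm{Solve}(\lambda,g)$).** If $\lambda\ge L/\eta$, return $g/\lambda$. Otherwise use the first applicable row.

| Range | $\Lambda$ | Kind used by Prod |
|---|---|---|
| $\lambda\ge\zeta/(c_0\eta)$ | $L/\eta$ | local |
| $\lambda\ge\zeta/\sqrt P$ | $\zeta/(c_0\eta)$ | sampled |
| otherwise | $\zeta/\sqrt P$ | swept |

Put $T=\lceil16\sqrt{\Lambda/(\eta\lambda)}\rceil$ and use size $s=1+\lfloor V\iota^2/((c_0\eta\lambda)^2T)\rfloor$. Let $a_t=t/(4\Lambda)$, $W_t=\sum_{k\le t}a_k$ and $u_0=z_0=0$. For $t=1,\dots,T$, compute
$$\begin{aligned}y_t&=(W_{t-1}u_{t-1}+a_tz_{t-1})/W_t,\\ u_t&=y_t+\mathrm{Solve}\big(\lambda+\Lambda,\ g-\mathrm{Prod}(y_t)-\lambda y_t\big),\\ z_t&=z_{t-1}-a_t\big(\mathrm{Prod}(u_t)+\lambda u_t-g\big).\end{aligned}$$
Return $W_T^{-1}\sum_ta_tu_t$.

Define
$$R(\lambda)=\frac1K\sqrt{\frac L\lambda}+\Big(\frac\zeta\lambda\wedge\sqrt{\frac\zeta\lambda}\Big)+\frac1p\Big(\frac{\zeta^2}{\lambda^2}\wedge P^{3/4}\sqrt{\frac\zeta\lambda}\Big),$$
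$$\mathcal R=\frac Pp+\frac\Delta p\Big(\frac{\zeta\sqrt P}{\varepsilon^2}\wedge\frac{P\sqrt\rho}{\varepsilon^{3/2}}\Big)+N\,R(\gamma).\tag{4}$$

**Theorem 2.** *Let $1\le p\le P$ and $K,b\ge1$.*

*(i) Under (3), LADDER finds an $(\varepsilon,\delta)$-SOSP in $\tilde O(\mathcal R)$ rounds with probability $1-\nu$. Each message contains $O(1)$ vectors.*

*(ii) Suppose the parameters are nondegenerate and at least one of the following holds: $\zeta\ge C\gamma$, $\delta\ge\sqrt{\rho\varepsilon}$, or $K=1$. Then every randomized algorithm that queries values and gradients and succeeds with probability $2/3$ needs $\Omega(\mathcal R)$ rounds in the worst case. This holds even if $\sigma=0$, the algorithm chooses its clients, and messages are unrestricted. The hard instances have dimension polynomial in $P,K,b,N,L/\gamma$ and $\rho\varepsilon/\gamma^2$.*

The term $P/p$ pays only for the first gradient estimate. It becomes $\tilde O(1)$ if all clients take part in initialization, as in Theorem 2 of [1].

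Under the FLEDGE conditions $b\ge K$ and $p\ge\sqrt P$, the enlarged $\zeta$ is at most $\zeta\vee2L/K$. The other terms of (4) are then at most the bound in (1), up to a constant. We do not claim that (4) is optimal when $\zeta\lesssim\delta<\sqrt{\rho\varepsilon}$ and $K>1$, or when $\zeta$ had to be enlarged.

## References

[1] K. Oko, S. Akiyama, T. Murata, T. Suzuki. Reducing communication in federated learning with a novel single-loop variance reduction method. OPT 2022. See also arXiv:2209.00361 and, with D. Wu, SILVER, ICML 2024.

[2] T. Murata, T. Suzuki. Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning. NeurIPS 2022.

[3] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

[4] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC 2017.

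[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.

[6] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[7] Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS 2018.

[8] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.

[9] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

[10] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[11] D. Kovalev et al. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS 2022.

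[12] X. Jiang, A. Rodomanov, S. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084.

[13] A. Khaled, C. Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257.

[14] D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504.

[15] R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[17] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[18] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[19] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

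[20] Y. Arjevani et al. Second-order information in non-convex stochastic optimization: Power and limitations. COLT 2020.

[21] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[22] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[23] L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math., 2012.

# Appendix

Appendix A compares rates and credits the ideas we use. Appendix B collects tools. Appendices C and D prove the two parts of Theorem 2.

Theorem 1 is the case $p=K=b=1$, $\sigma=0$. There the first term of $R$ absorbs the second, because $\zeta\le2L$.

## Appendix A. Further literature review

### A.1. Variance reduction

Table 1: Gradient complexity for $\Delta=\rho=1$ and $\delta=\sqrt\varepsilon$, without logarithms or the additive $n$.

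| Method | Gradients or Hessian-vector products |
|---|---|
| SLEDGE [1] | $L(\sqrt n+\zeta^2/\varepsilon)\varepsilon^{-2}$ |
| PathVR and FastCubic [3, 4] | $L\sqrt n\,\varepsilon^{-2}\wedge n^{3/4}\sqrt L\,\varepsilon^{-7/4}$ |
| Theorem 1 (upper and lower) | $\sqrt L\,\varepsilon^{-7/4}+(\zeta\sqrt n\,\varepsilon^{-2}\wedge n^{3/4}\sqrt\zeta\,\varepsilon^{-7/4})$ |

The upper bounds of [3] use weaker smoothness assumptions than ours. For $\zeta\asymp L$, Theorem 1 closes the $n^{1/4}$ gap of [3] for gradient oracles.

The reduction to shifted systems and eigenvectors follows [4, 5]. Gradient differences replace Hessian products in [7], and the two-run coupling comes from [8]. Our gradient tracker extends the path-length version [3] of SPIDER [6], which also uses randomly signed curvature steps. Charging such steps by squared length appears in [9], which credits earlier work of Wu et al.

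### A.2. Federated learning

Table 2: Rounds after initialization, for $\Delta=\rho=1$ and $\gamma\le\zeta$, with sufficient local minibatches and without logarithms.

| Method | Rounds | Clients per round |
|---|---|---|
| BVR-L-PSGD [2] | $(L/K+\zeta)\gamma^{-4}$ | $P$ |
| FLEDGE [1] | $(L/K+\zeta)\gamma^{-4}$ | $\gtrsim\sqrt P+\zeta^2/\delta^2$ |
| Theorem 2 | $(\sqrt L/K+\sqrt\zeta)\gamma^{-7/2}$ | $\ge P^{3/4}$ |
| Theorem 2 | (4) | any |

Algorithm 2 is a noisy, nested form of Monteiro–Svaiter acceleration [10]. Related schemes exploit similarity in convex problems [11, 12]. The factor $P^{3/4}\sqrt{\zeta/\lambda}$ is known for strongly convex problems [13, 14], where [15] also studies capped participation.

Our lower bound builds on chains [16], block chains [17] and negative-curvature chains [20]. From [18] we take the idea of leaving the quadratics visible, gating bounded forces, and disclosing stages on a schedule. Spreading a weak signal over all components is the idea of [19], and conditioning a Gaussian matrix on adaptive products follows [21]. The new ingredients are the relay in (10) and the bound for sums of Gaussian matrices in Lemma 12.

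## Appendix B. Tools

"With high probability" means with failure probability at most $e^{-c\iota}$ times a polynomial in $\iota,d,P,N,L/\gamma$.

A Euclidean martingale has *proxy* $v$ if its increments have predictable norm bounds $c_k$ with $\sum c_k^2\le v$ almost surely. We use the following consequence of [22, Theorem 3.4].

**Proposition 3.** *For $\iota\ge7$, all partial sums of a martingale with proxy $v$ have norm at most $\iota\sqrt v$, with probability at least $1-2e^{-\iota}$.*

**Lemma 4.** *The error of a difference of size $s$, between points at distance $l$, is a bias plus a martingale with proxy $Vl^2/s$. The bias has norm at most $\zeta l$ for local differences and is zero otherwise.*

*Proof.* The map $\nabla f_{i,j}-\nabla f_i$ is bounded by $\sigma$ and has a $2\rho$-Lipschitz Jacobian. A central difference with step $t$ bounds this Jacobian by $\sigma/t+\rho t$. Optimizing $t$ gives $\|\nabla^2f_{i,j}-\nabla^2f_i\|\le\omega$. Also $\|\nabla^2f_i-\nabla^2f\|\le\zeta$.

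A local difference therefore has the stated bias, and proxy $\omega^2l^2/(sb)\le K\zeta^2l^2/s$.

For a sampled difference, consider a sum of $p'$ draws $X_k$ without replacement from a centered population. Its Doob increments are $\frac{P-p'}{P-k}(X_k-\mathbb E_{k-1}X_k)$, and they vanish if $p'=P$. So the clients contribute proxy $4\zeta^2l^2/s$. The losses contribute $\omega^2l^2/(sKb)\le\zeta^2l^2/s$.

A swept difference has proxy $\omega^2l^2/(sPKb)$. We have $\omega^2\le4\gamma^2PKb$ by (3). This is immediate if $\gamma=\delta$, and otherwise $\omega^2/\gamma^2\le4\sigma/\varepsilon\le4PKb$. ∎

**Lemma 5.** *Evaluate Prod at $u$ and $u'$ with the same fresh draws. Then $\mathrm{Prod}(u)-\mathrm{Prod}(u')-H(u-u')$ is a bias of norm at most $\kappa\|u-u'\|$ plus a martingale with proxy $V\|u-u'\|^2/s$. Here $\kappa=3\rho\tau+\zeta$ for local products, and $\kappa=3\rho\tau$ otherwise.*

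*Proof.* One loss contributes $\nabla^2f_{i,j}(x)u+\|u\|\varrho(u/\|u\|)$, where
$$\varrho(e)=\tau^{-1}\big(\nabla f_{i,j}(x+\tau e)-\nabla f_{i,j}(x)\big)-\nabla^2f_{i,j}(x)e .$$
On the unit ball, $\varrho$ is bounded by $\rho\tau/2$ and is $\rho\tau$-Lipschitz. Since $\|u\|\,\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|$, the remainder is globally $3\rho\tau$-Lipschitz. The linear parts are handled as in Lemma 4. ∎

**Prices.** Charge $1/K$ for a local step, $1+s/p$ for a sampled difference, and $1+\iota P/p$ for a sweep. A sweep outlasts its price with probability at most $Pe^{-\iota}$. Stretches of local work are separated by operations of price at least one. Hence the number of rounds is at most one plus twice the total price.

## Appendix C. Proofs for LADDER

### C.1. Shifted systems

**Lemma 6.** *Let $\lambda\ge\gamma$ be safe, and run Solve on $g$ and $g'$ with the same draws. With high probability, the difference of the outputs satisfies (2) with right-hand side $g-g'$. In particular, a single run satisfies (2). Its price is $\tilde O(R(\lambda))$.*

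*Proof.* In each row $\Lambda\ge\lambda$, and the inner call belongs to an earlier case. We use induction over the cases. The case $\lambda\ge L/\eta$ is immediate, and taking $g'=0$ gives the claim for a single run.

The schedule does not depend on the input, and all operations other than Prod and the inner calls are linear. We may therefore use $g,y_t,u_t,z_t$ for the differences between the runs, and apply Lemma 5.

*Potential.* Let $q(u)=\frac12u^\top(H+\lambda I)u-g^\top u$, with minimizer $u^*$, and put $B=\|u^*\|$. Write $G_t=\nabla q(u_t)$ and $d_t=u_t-y_t$. Let $e'_t,e_t$ be the errors of the products at $y_t,u_t$.

The inner guarantee gives $\|G_t+\Lambda d_t\|\le\frac\Lambda2\|d_t\|+\|e'_t\|$. Squaring yields
$$\langle G_t,d_t\rangle\le-\frac{\|G_t\|^2}{2\Lambda}-\frac\Lambda4\|d_t\|^2+\frac{\|e'_t\|^2}\Lambda .$$
Define
$$\Psi_t=W_t\big(q(u_t)-q(u^*)\big)+\tfrac12\|z_t-u^*\|^2+\frac\Lambda4\sum_{k\le t}W_k\|d_k\|^2 .$$
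By convexity, the first term grows in step $t$ by at most $\langle G_t,W_td_t+a_t(z_{t-1}-u^*)\rangle$. Expanding the second term and using $a_t^2\le W_t/(2\Lambda)$ gives
$$\Psi_t\le\Psi_{t-1}+\frac{W_t}\Lambda\big(\|e_t\|^2+\|e'_t\|^2\big)-a_t\langle e_t,z_{t-1}-u^*\rangle.\tag{5}$$

*Errors.* Put $\bar\kappa=\kappa+\iota\sqrt{V/(sT)}\le3c_0\eta\lambda$. Since $32\le\eta\lambda W_T\le39$, we have $W_T\bar\kappa\le1/100$.

Let $I_t$ indicate that $\|u_t\|\le7B$ and $\|z_{t-1}-u^*\|\le2B$. It is known before $e_t$ is drawn. Proposition 3 and $\sum a_t^2\le4W_T^2/T$ give, with high probability and for all $t$,
$$\|e_t\|\le\sqrt T\bar\kappa\|u_t\|,\qquad\|e'_t\|\le\sqrt T\bar\kappa\|y_t\|,$$
$$\Big\|\sum_{k\le t}I_ka_ke_k\Big\|\le14W_T\bar\kappa B,\qquad\Big|\sum_{k\le t}I_ka_k\langle e_k,z_{k-1}-u^*\rangle\Big|\le28W_T\bar\kappa B^2 .$$

*Boundedness.* We show that $\Psi_t\le B^2$ and $\|u_t\|\le7B$. Assume both hold before time $t$. Then $\|z_k-u^*\|\le2B$ and $\|z_k\|\le3B$ for $k<t$, and $\|y_k\|\le7B$ for $k\le t$.

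Sum (5), first with $e_t$ replaced by zero, which changes $z_t$ but not $u_t$. Using $T^2\le8\Lambda W_T$,
$$\frac\Lambda4\sum_{k\le t}W_k\|d_k\|^2\le B^2\Big(\frac12+784(W_T\bar\kappa)^2+28W_T\bar\kappa\Big)\le B^2 .$$
Cauchy–Schwarz gives $\sum_{k\le t}W_k\|d_k\|\le2B\sqrt{tW_t/\Lambda}\le4BW_t$. Since $W_tu_t=\sum_{k\le t}(a_kz_{k-1}+W_kd_k)$, we get $\|u_t\|\le7B$. Thus $I_t=1$, and the same sum with the true $e_t$ gives $\Psi_t\le B^2$.

*Output.* The output $\bar u$ satisfies $W_T\nabla q(\bar u)=-z_T-\sum a_te_t$, which has norm at most $4B$. So $\|\nabla q(\bar u)\|\le\eta\lambda B/8$. Safety gives $\|\bar u-u^*\|\le\eta B/4$, hence $B\le2\|\bar u\|$. This proves (2).

*Price.* The sizes of the products sum to $\tilde O(T+V/\lambda^2)$, and $R$ is decreasing.

- In the first row, the price is $\tilde O(\sqrt{L/\lambda}/K+\zeta^2/\lambda^2)$, with $\zeta\le\lambda$.
- In the second row, $\zeta/\lambda\ge c_0\eta$, so $T=\tilde O(\zeta/\lambda\wedge\sqrt{\zeta/\lambda})$. The products cost $\tilde O(T+\zeta^2/(p\lambda^2))$. Each inner call costs $\tilde O(\sqrt{L/\Lambda}/K+1)$.
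- In the third row, $T=\tilde O(P^{-1/4}\sqrt{\zeta/\lambda})$. Each iteration costs $\tilde O(\sqrt{L/\Lambda}/K+P^{1/4}+P/p)$.

Each total is $\tilde O(R(\lambda))$. ∎

### C.2. Negative curvature

$\mathrm{Test}(\lambda)$ draws $g_0\sim\mathcal N(0,I)$ and computes $g_t=\mathrm{Solve}(\lambda,\lambda g_{t-1})$ for $t\le\iota$. If $\|g_t\|>\frac98\|g_{t-1}\|$ for some $t$, it returns the first such $g_t$, normalized. Otherwise it passes.

**Lemma 7.** *For safe $\lambda\ge\gamma$, Test is correct with high probability and has price $\tilde O(R(\lambda))$.*

*Proof.* By (2), a returned vector satisfies $e^\top(H+\lambda I)e\le(\frac89+\eta)\lambda$. Hence $e^\top He\le-\lambda/10$.

Suppose $\lambda/2$ is not safe. Then $M=\lambda(H+\lambda I)^{-1}$ has top eigenvalue $\mu>4/3$. Form $g'_0$ by resampling the coordinate of $g_0$ along a top eigenvector, and run both tests with the same draws. Given everything except these two coordinates, the runs are independent and identically distributed. Thus $\mathbb P(\text{pass})^2\le\mathbb P(\text{both pass})$.

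Let $w_t=g_t-g'_t$. With high probability, Lemma 6 gives $\|w_t-Mw_{t-1}\|\le2\eta\|w_t\|\le3\eta\mu\|w_{t-1}\|$. Hence
$$\|w_\iota\|\ge\big(2-(1+3\eta)^\iota\big)\mu^\iota\|w_0\|\ge\tfrac12(4/3)^\iota\|w_0\| .$$
If both runs pass, then $\|w_0\|\le2(27/32)^\iota(\|g_0\|+\|g'_0\|)$. Since $\|w_0\|\sim|\mathcal N(0,2)|$, this has probability $O(\sqrt d\,(27/32)^{\iota/2})$. ∎

### C.3. Tracking the gradient

Put $\varepsilon_0=\varepsilon/5000$. A *refresh* averages gradients at one point over $(5000\iota)^2$ sweeps. By (3) and Proposition 3, its error is at most $\varepsilon_0$ with high probability.

A *tracker* follows a sequence of points. It stores its current estimate and its estimate at a checkpoint. It also stores the path lengths $l_1$ since that checkpoint and $l_2$ since its last refresh. Its starting point counts as both. On a move of length $l$, it adds $l$ to $l_1$ and $l_2$ and applies the first rule that fits.

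1. If $\zeta l_2>\sqrt P\varepsilon_0$, refresh and make a checkpoint.
2. If $\zeta l_1>\varepsilon_0$, add to the checkpoint estimate a sampled difference from the checkpoint, of size $\lceil5\iota^2\sqrt P\zeta l_1/\varepsilon_0\rceil$. Make a new checkpoint.
3. Otherwise add to the current estimate a local difference across the move, of size $1+\lfloor\iota^2K\zeta l/\varepsilon_0\rfloor$.

**Lemma 8.** *Suppose a tracker starts with error at most $E$, where $E\ge\varepsilon_0$, and makes $J=O(N)$ adaptive moves of total length $\ell$. With high probability its error stays at most $E+3\varepsilon_0$. Its price is*
$$\tilde O\Big(\frac JK+\Big(J\wedge\frac{\zeta\ell}\varepsilon\Big)+\frac1p\Big(PJ\wedge\frac{\sqrt P\zeta\ell}\varepsilon\Big)\Big).$$

*Proof.* Rule 2 adds proxy at most $\zeta l_1\varepsilon_0/(\iota^2\sqrt P)$. Between refreshes these sum to at most $\varepsilon_0^2/\iota^2$. Rule 3 adds bias at most $\zeta l$ and proxy at most $\zeta l\varepsilon_0/\iota^2$. Between checkpoints these sum to at most $\varepsilon_0$ and $\varepsilon_0^2/\iota^2$. Apply Proposition 3 to each window.

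Rule 1 is used at most $J\wedge\zeta\ell/(\sqrt P\varepsilon_0)$ times, and rule 2 at most $J\wedge\zeta\ell/\varepsilon_0$ times. Each size in rule 2 is $\tilde O(P)$, and the sizes sum to $\tilde O(\sqrt P\zeta\ell/\varepsilon)$. Rule 3 costs at most $1/K+\iota^2(1\wedge\zeta l/\varepsilon_0)$. ∎

### C.4. Finding second-order stationary points

**Lemma 9.** *Assume that $v$ and all subroutine outputs are correct. A descent step $u$ uses only safe shifts $\lambda_j\ge\gamma$ and lowers $f$ by at least $\varepsilon\|u\|/320$. Moreover, either $\|u\|=r$ or $\|\nabla f(x+u)\|\le\varepsilon/4$. A curvature step lowers $f$ by at least $\gamma h^2/20$ in expectation. Any output is an $(\varepsilon,\delta)$-SOSP.*

*Proof.* The shift $\lambda_0$ is safe, and each later shift follows a passed test. If (a) and (b) fail at $j$, then $\lambda_jr>\varepsilon/8$, so $\lambda_{j+1}>\sqrt{\rho\varepsilon}\ge\gamma$. In particular, the loop ends.

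We claim that $\lambda_j\|u_j\|\ge\varepsilon/20$. For $j=0$, (2) gives $\|v\|\le2\lambda_0\|u_0\|$. For $j\ge1$, the exact solution grows in norm as the shift decreases, so (2) gives $\|u_j\|\ge0.8\|u_{j-1}\|$. The claim follows because (b) failed at $j-1$.

In (a) and (b), $u=\alpha u_j$ with $0<\alpha\le1$. By (2) and safety,
$$\langle v,u\rangle+\tfrac12u^\top Hu\le-\alpha\big(1-\tfrac\alpha2\big)u_j^\top Hu_j-\alpha(1-\eta)\lambda_j\|u_j\|^2\le-\big(\tfrac12-\eta\big)\lambda_j\|u_j\|\|u\|\le-\frac{\varepsilon\|u\|}{50}.$$
In (c), the left side is at most $-\lambda_jr^2/20\le-\varepsilon r/160$.

The gradient error and the Taylor remainder add at most $(\varepsilon/500+\rho r^2/6)\|u\|\le\varepsilon\|u\|/320$. In (b) we also have
$$\|\nabla f(x+u)\|\le\varepsilon/500+(1+\eta)\varepsilon/8+\rho r^2/2\le\varepsilon/4 .$$

In a curvature step, $e^\top He\le-\gamma/5$. The expected change of $f$ is at most $-\gamma h^2/10+\rho h^3/6\le-\gamma h^2/20$. If all tests pass, the last has $\lambda_j\le4\gamma$, so $H\succeq-\gamma I$. In that case $\|\nabla f(x)\|\le\varepsilon$ as well. ∎

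**Proof of Theorem 2(i).**

*Estimates.* Start a coarse and a fine tracker from a refresh at $x^0$. The fine tracker follows each descent step and supplies $v$. After each curvature step, move the coarse tracker to the new iterate if their distance exceeds $\varepsilon_0/\gamma$.

In either case, restart the fine tracker at the new iterate, using the coarse estimate plus one difference of size $1+\lfloor\iota^2V/\gamma^2\rfloor$. This difference is local if $\zeta\le\gamma$, sampled if $\gamma<\zeta\le\gamma\sqrt P$, and swept otherwise. It has price $\tilde O(R(\gamma))$ and, with high probability, error at most $2\varepsilon_0$. By Lemma 8, the error of $v$ is at most $9\varepsilon_0<\varepsilon/500$.

*Number and length of steps.* Consider the ideal run in which every faulty estimate or subroutine output is replaced by a correct one. Let $\ell$ be the total length of its descent steps, and $J_c$ its number of curvature steps. Telescoping Lemma 9 and using monotone convergence,
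$$\mathbb E\ell\le320\Delta/\varepsilon,\qquad h^2\,\mathbb EJ_c\le20\Delta/\gamma .$$
A descent step shorter than $r$ is followed by a curvature step or by the output. So the expected number of steps is $O(\Delta/(\varepsilon r)+N)=O(N)$.

Write a coarse move as $D+Z$, where $D$ sums descent steps and $Z$ sums curvature steps. Since $\|D+Z\|>\varepsilon_0/\gamma$, comparing $\|D\|$ with $\|Z\|$ gives
$$\|D+Z\|\le2\|D\|+4\gamma\|Z\|^2/\varepsilon_0 .$$
The random signs give $\mathbb E\sum\|Z\|^2\le h^2\mathbb EJ_c$. So the expected coarse length is also $O(\Delta/\varepsilon)$. By Markov's inequality, with probability $3/4$ there are at most $CN$ steps and the total tracked length is at most $C\Delta/\varepsilon$.

*Price.* On this event, the subroutines and the restarts of the fine tracker cost $\tilde O(NR(\gamma))$. Since $\Delta/\varepsilon^2\le N/\gamma$, the first two terms of Lemma 8, summed over all trackers, obey the same bound.

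The third term sums to $\tilde O(p^{-1}(PN\wedge\sqrt P\zeta\Delta/\varepsilon^2))$. If $\sqrt{\rho\varepsilon}\ge\zeta/\sqrt P$, the middle term of (4) covers it. Otherwise $\gamma<\zeta/\sqrt P$, so $P/p\le R(\gamma)$. The first refresh costs $\tilde O(P/p)$.

With high probability, the real and ideal runs agree for $CN$ steps. Stop a run after $CN$ steps or $\tilde O(\mathcal R)$ rounds. It produces an output with probability at least $1/2$, and with high probability it produces no wrong output. Up to $\lceil\log_2(2/\nu)\rceil$ independent runs give success probability $1-\nu$. ∎

## Appendix D. Lower bound

Notation in this appendix is separate from that of the algorithm. All losses within a client are equal, and $x^0=0$.

The instances have $T$ stages of $M$ independent blocks. The clients form $q\le P$ groups of nearly equal size. An integer $k\ge k_0$ sets the difficulty of a block, where $k_0$ is a large absolute constant.

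Let $\Xi=TMkPKb$, and let $D=D_0^4$ be a dimension parameter. A quantity is *negligible* if its norm is at most $\Xi^CD^{-c}$ with probability at least $1-\Xi^CD^{-c}$. Taking $D$ to be a large enough fixed power of $\Xi$ makes all negligible quantities below as small as needed, simultaneously.

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/D$ above the diagonal and $2/D$ on it. We use two facts.

- **(F1)** With probability $1-O(D^{-c})$, every eigenvalue is within $O(D^{-c})$ of its quantile under the semicircle law on $[-2,2]$ [23].
- **(F2)** Apply independent GOE matrices $X_i$ to adaptively chosen vectors, and let $\Pi_i$ project onto the span of the queries to $X_i$. Given the answers, the matrices $(I-\Pi_i)X_i(I-\Pi_i)$ are distributed as the same compressions of fresh independent GOE matrices. This follows from rotation invariance, one query at a time; see [21].

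### D.1. One block

Draw independent GOE matrices $X_1,\dots,X_q$ and a uniform unit vector $w\in\mathbb R^{D_0}\subset\mathbb R^D$. Put
$$X=q^{-1/2}\sum_iX_i,\quad\theta=1-\frac1k,\quad Y=(\theta+\theta^{-1})I-X,\quad\alpha=\frac{\sqrt{1-\theta^2}}\theta\le\frac3{\sqrt k}.$$
For $y=(z,y')\in\mathbb R^{D_0}\times\mathbb R^D$, define
$$E(y)=\tfrac12\|z\|^2+1000k^2\big(y'^\top Yy'-2\alpha\langle y',z\rangle+\alpha^2\theta\|z\|^2\big),\qquad t(y)=\langle z,w\rangle .$$
Let $Jz=\alpha Y^{-1}z$. Let $y^*=(z^*,Jz^*)$ minimize $E$ subject to $t=1$, and put $o(y)=\langle y',Jz^*\rangle/\|Jz^*\|^2$. Thus $t(y^*)=o(y^*)=1$.

**Lemma 10.** *The quantities $z^*-w$ and $J^\top J-I$ are negligible. Except with negligible probability, $\|X_i\|\le3$, $\|y^*\|\le\frac32$, $\|o\|\le2$, $|E(y^*)-\frac12|\le0.01$, and for all $y$,*
$$E(y)\ge\tfrac17\|y\|^2,\qquad E(y)\ge600(t-o)^2,\qquad E(y)=t^2E(y^*)+E(y-ty^*).\tag{6}$$

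*Proof.* Since $\theta+\theta^{-1}=2+1/(k(k-1))$, (F1) gives $k^2Y\succeq I$ and $\|X_i\|\le3$. The semicircle Stieltjes transform and its derivative give, up to negligible errors,
$$D^{-1}\operatorname{tr}Y^{-1}=\theta,\qquad D^{-1}\operatorname{tr}Y^{-2}=\alpha^{-2}.\tag{7}$$
Given the spectrum, the eigenvectors are Haar distributed. So for $s=1,2$, each entry of $Y^{-s}-D^{-1}(\operatorname{tr}Y^{-s})I$ has mean square $O(k^8/D)$. As $D_0^2/D=D^{-1/2}$, the compressions of $Y^{-1}$ and $Y^{-2}$ to $\mathbb R^{D_0}$ are negligibly far from $\theta I$ and $\alpha^{-2}I$.

Completing the square gives
$$E(y)=\tfrac12z^\top Bz+1000k^2(y'-Jz)^\top Y(y'-Jz),$$
with $B-I$ and $J^\top J-I$ negligible. Hence $z^*=B^{-1}w/(w^\top B^{-1}w)$ is negligibly far from $w$. This gives the bounds on $y^*$, $o$ and $E(y^*)$.

The inequalities in (6) follow from
$$\|y\|^2\le\|z\|^2+2\|Jz\|^2+2\|y'-Jz\|^2,\qquad|t-o|\le\epsilon\|z\|+(1+\epsilon)\|y'-Jz\|,$$
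where $\epsilon$ is negligible. The identity is the optimality condition for $y^*$. ∎

Call $y$ *blind* if $|o(y)|\le\|y\|/200$.

### D.2. Two chains

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$, convex on $(-\infty,1]$, equal to $1$ at $1$, and equal to $2$ on $[2,\infty)$. Subscripts on $t$, $a$ and $\beta$ indicate the block at which they are evaluated.

**The gradient chain** has $M=1$. Let $\phi(t)=2+2\sin\frac{t-1}2$. By (6), $E(y)-\phi(t(y))$ is $\frac18$-strongly convex. Its minimizer is $y^\dagger=t_*y^*$, with $|t_*-1|\le0.05$. Put $\psi_0=1$ and
$$\psi_j=\tfrac12\chi\big(4-64\|y_j-y_j^\dagger\|^2\big),\qquad F^{(1)}=\sum_{j=1}^T\big(E(y_j)-\psi_{j-1}\phi(t_j)\big).\tag{8}$$

**The curvature chain** must remain hard even when large gradients are tolerated. An algorithm can remove negative curvature from a block by moving $z$ alone. We make such a move create negative curvature in the next block of the same stage. Only a block that is not blind can open the next stage.

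Let $\varphi(t)=150(1-\cos(t/6))$, and define
$$a(y)=|o|-\tfrac1{100}\sqrt{1+\|y-oy^*\|^2},\qquad\beta(y)=|t|-\tfrac1M\sqrt{1+\|z\|^2},\tag{9}$$
$$\pi(y)=\chi(\beta-4)\big(1-\tfrac12\chi(2a-2)\big),\qquad\Gamma_j=\chi\Big(\sum_{m=1}^M\chi(a_{j,m})\Big),\qquad\Gamma_0=1,\tag{10}$$
$$F^{(2)}=\sum_{j,m}E(y_{j,m})-\sum_{j=1}^T\Big(\Gamma_{j-1}\varphi(t_{j,1})+\sum_{m=2}^M\pi(y_{j,m-1})\varphi(t_{j,m})\Big).$$

A blind block has $\|y-y^\dagger\|>1/4$, since otherwise $o\ge0.45$ and $\|y\|<2$. It also has $a<0$, since $\|y-oy^*\|\ge\|y\|/2$. So if all blocks of stage $j$ are blind, $\psi_j$ and $\Gamma_j$ vanish in a neighborhood.

**Lemma 11.** *Assume the conclusions of Lemma 10 for every block. Both chains have initial gap at most $600T$. Their nonquadratic parts have second and third derivatives bounded by an absolute constant. If every block of stage $T$ is blind, then:*

1. *$\|\nabla F^{(1)}\|\ge1/50$;*
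2. *for $M\ge C$, either $\|\nabla F^{(2)}\|>\sqrt M/4$ or $\lambda_{\min}(\nabla^2F^{(2)})\le-1/3$.*

*Proof.* *Derivatives.* The absolute values in (9) are nonsmooth only where the corresponding $\chi$ vanishes locally. So $\psi_j$, $\chi(a)$ and $\pi$ have bounded derivatives up to order three.

Since $\chi(a)$ is nonnegative with bounded Hessian, $\|\nabla\chi(a)\|^2\le C\chi(a)$. The inner sum in $\Gamma_j$ therefore has bounded gradient wherever it is at most $2$. Its higher derivatives are block diagonal and bounded. Thus $\Gamma_j$ has bounded derivatives, uniformly in $M$. Each block occurs in at most three nonquadratic terms, which gives the global bounds.

*Gap.* We have $F^{(1)}(0)\le0$ and $F^{(1)}\ge-4T$.

For $F^{(2)}$, suppose $\pi(y)>0$, so that $|t|>4$ and $a<2$. If $E(y)<600$, then (6) gives $|t-o|<1$ and $\|y-ty^*\|<65$. So $|o|>3$ and $\|y-oy^*\|<67$, which forces $a>2$, a contradiction. Hence $E(y)\ge\pi(y)\max\varphi$ for all $y$. It follows that $F^{(2)}\ge-600T$, while $F^{(2)}(0)=0$.

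*Claim 1.* Take the first $j$ with $\psi_j<1$. Then $h=y_j-y_j^\dagger$ has $\|h\|^2>1/32$. The outgoing term $-\psi_j\phi(t_{j+1})$, if present, is nondecreasing along $h$. Strong convexity gives $\langle\nabla F^{(1)},h\rangle\ge\|h\|^2/8$, which proves the claim.

*Claim 2.* Assume $\|\nabla F^{(2)}\|\le\sqrt M/4$, and take the first $j$ with $\Gamma_j<1$. All blocks of this stage have $a<1$, so locally $\pi=\chi(\beta-4)$.

Let $h$ consist of the vectors $h_m=y_{j,m}-t_{j,m}y^*_{j,m}$. Moving along $h$ changes no $t$, and changes $\beta_{j,m}$ at rate at most $\|h_m\|/M$. The gradient of $\Gamma_j$ is bounded. So (6) gives
$$\langle\nabla F^{(2)},h\rangle\ge\tfrac27\|h\|^2-C\|h\| .$$
For large $M$ this implies $\|h\|<\sqrt M$. Some block then has $\|h_m\|<1$. In that block $|t-o|<2$ and $\|y-oy^*\|<4$, so $a<1$ forces $|t|<5$.

There is therefore a first $m$ with $\beta_{j,m}<5$. The coefficient of $\varphi(t_{j,m})$ is at least $1$. Since $\|z\|\le\frac32|t|+\sqrt M$ in this block, we have $|t_{j,m}|<6$. Hence $\varphi''(t_{j,m})\ge2.2$.

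Move this block along $y^*$. The vector $y-oy^*$ stays fixed, so $a$ is convex along the line. Both layers of $\chi$ in $\Gamma_j$ have arguments below $1$, so $\Gamma_j$ is locally convex along the line too. Likewise, $\chi(\beta-4)$ has second derivative at least $-C/M$.

Since $0\le\varphi\le300$, the second derivative of $F^{(2)}$ along the line is at most $1.02-2.2+C/M\le-1$. Dividing by $\|y^*\|^2\le9/4$ proves the claim. ∎

**Clients.** A client in group $\mathcal I_i$ receives $F^{(1)}$ or $F^{(2)}$ with one change. In every quadratic $E$, the matrix $X$ is replaced by $PX_i/(|\mathcal I_i|\sqrt q)$.

The average over clients is unchanged. The clients differ only by quadratics, and their Hessians have norm at most $Ck^2\sqrt q$. They are identical when $q=1$.

### D.3. The chains cannot be traversed quickly

We divide a protocol into *turns*. For $q=1$, a turn is one simultaneous local step of all participants, so a round has $K$ turns. For $q\ge2$, let the participating groups act one after another, and call all the work of one group in a round a turn. A round then has at most $p\wedge q$ turns.

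**Lemma 12.** *Let $S=\lfloor cqk\rfloor$ for a small absolute constant $c$. For either chain, the output of any algorithm using at most $TS$ turns is blind in every block of stage $T$, except with negligible probability.*

*Proof.* Fix the algorithm's randomness. The number of queries is polynomial in $\Xi$.

*An ideal oracle.* Make stage $j$ current during turns $(j-1)S+1,\dots,jS$. When it becomes current, disclose its vectors $w$ and all matrices of earlier stages.

A query to group $i$ discloses $X_iy'$ in every block. It is answered with $\psi_{j'}$, $\Gamma_{j'}$ and $\chi(2a-2)$ set to zero in stages $j'\ge j$, and with $\chi(\beta-4)$ set to zero in stages $j'>j$. Any gate of an earlier stage that violates Lemma 10 is also set to zero. These answers depend only on disclosed data, so (F2) applies to all undisclosed matrices.

We show that every query, and the output, is blind in stages $j'\ge j$ and has $|t|\le\|z\|/M$ in stages $j'>j$. The ideal and true answers then agree, and the lemma follows.

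In a later stage, $w$ is independent of the matrices and of the transcript. Hence $t(y)/\|z\|$ and $o(y)/\|y\|$ are negligible. It remains to treat one block of the current stage, at one query or output $y=(z,y')$.

*The known part of $X$.* Orthonormalize the previous queries to each $X_i$ separately, discarding dependent ones. Call the resulting unit vectors $x_\tau$. Let $\xi_\tau$ be the part of $X_ix_\tau$ orthogonal to the queries to $X_i$ up to and including $x_\tau$. Telescoping gives
$$X_i-(I-\Pi_i)X_i(I-\Pi_i)=\sum_{\tau\text{ in group }i}\big(\xi_\tau x_\tau^\top+x_\tau\xi_\tau^\top+(x_\tau^\top X_ix_\tau)x_\tau x_\tau^\top\big).$$
By (F2), the last coefficient is negligible. Also, $\xi_\tau$ is a fresh Gaussian vector of variance $1/D$ per coordinate, on a subspace whose codimension is polynomial in $\Xi$.

List the queries, the $\xi_\tau$ and $w$ in order of appearance. For $q=1$, list all queries of a turn before its answers. Gram–Schmidt changes $\xi_\tau$ and $w$ negligibly, into orthonormal vectors $\tilde\xi_\tau$ and $\tilde w$. Let $\mathcal V$ be the span of the list and of $y'$. On $\mathcal V$, put
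$$A=q^{-1/2}\sum_\tau\tilde\xi_\tau x_\tau^\top .$$
Then $A^\top A=q^{-1}\sum_i\Pi_i\preceq I$ and $A^\top\tilde w=0$.

*The known part of $Y^{-1}w$.* Condition on the transcript and split $\mathbb R^D=\mathcal V\oplus\mathcal V^\perp$. By (F2), the blocks of $X$ are as follows.

- The block on $\mathcal V$ is $A+A^\top$, up to a negligible error.
- The off-diagonal block has the law of $Z(I-A^\top A)^{1/2}$, where $Z$ has independent $\mathcal N(0,1/D)$ entries.
- The block $X_\perp$ on $\mathcal V^\perp$ is a GOE minor independent of $Z$.

Formula (7) holds for this minor too. The variance bound for Gaussian quadratic forms then shows that $Z^\top((\theta+\theta^{-1})I-X_\perp)^{-1}Z-\theta I$ is negligible. So, up to a negligible error, the Schur complement of $Y$ on $\mathcal V$ is
$$(\theta+\theta^{-1})I-A-A^\top-\theta(I-A^\top A)=\theta^{-1}(I-\theta A^\top)(I-\theta A).$$
The inverse of this matrix has norm at most $k^2$. Using $A^\top\tilde w=0$, we obtain, again up to a negligible error,
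$$\Pi_{\mathcal V}Y^{-1}w=\theta\sum_{l\ge0}\theta^lA^l\tilde w.\tag{11}$$

*Bounding the series.* The vector $\tilde w$ is orthogonal to the range of the contraction $A$. Horner's rule therefore shows that the sum of the first $l_0$ terms has norm at most $\sqrt{l_0}$.

If $q=1$, then for $l\ge1$ the vector $A^l\tilde w$ lies in the span of the $\tilde\xi_\tau$ from turns $l,l+1,\dots$ of this stage. So it vanishes for $l>S$.

Now let $q\ge2$. Let $Q_s$ project onto the vectors listed by the end of turn $s$ of this stage, and let $Q_0$ project onto those listed before $w$. If $Q_0u=0$, then $Q_0Au=0$. Since the $x_\tau$ of one turn are orthonormal,
$$\|Q_sAu\|^2=\frac1q\sum_{\tau\text{ in turns }1,\dots,s}\langle x_\tau,u\rangle^2\le\frac1q\sum_{s'=1}^s\|Q_{s'}u\|^2 .$$
Induction on $l$ gives
$$\|A^l\tilde w\|^2\le q^{-l}\binom{S+l-1}l\le(2/3)^le^{3S/q}.$$
The last step uses $\binom{S+l-1}l\le x^{-l}(1-x)^{-S}$ with $x=3/(2q)\le3/4$. So the terms with $l\ge l_0=\lceil8S/q\rceil$ have total norm at most $6$.

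For every $q$, the right side of (11) thus has norm at most $\sqrt{8S/q+1}+6$. Since $y'\in\mathcal V$,
$$|o(y)|\le\Big(\frac3{\sqrt k}\big(\sqrt{8ck+1}+6\big)+\text{negligible}\Big)\|y\|\le\frac{\|y\|}{200},$$
for small $c$ and large $k_0$. A union bound over blocks and queries finishes the proof. ∎

### D.4. Proof of Theorem 2(ii)

*The term $P/p$.* In dimension one, give every client the loss $Lx^2/2$. Add $\pm2P\varepsilon x$, with a random sign, to one random client. The gap is $2\varepsilon^2/L\le\Delta$, and the two signs have disjoint sets of $\varepsilon$-stationary points. An algorithm that contacts at most $P/4$ clients succeeds with probability at most $5/8$.

*Scaling.* Replace each client function $F$ by $\lambda r^2F(x/r)$, and take $T=\lfloor\Delta/(600\lambda r^2)\rfloor$. The instance is admissible if $C\lambda/r\le\rho$ and, in addition, $C\lambda k^2\le L$ for $q=1$ or $C\lambda k^2\sqrt q\le\zeta/2$ for $q\ge2$. We use two scalings.

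- For $F^{(1)}$, take $\lambda\le c\sqrt{\rho\varepsilon}$ and $r=100\varepsilon/\lambda$. Then $T=\lfloor\Theta(\lambda\Delta/\varepsilon^2)\rfloor$.
- For $F^{(2)}$, take $\lambda=4\delta$, $r=C\delta/\rho$ and $M=\lceil C(1+\rho^2\varepsilon^2/\delta^4)\rceil$. Then $\lambda r\sqrt M/4\ge\varepsilon$ and $T=\lfloor\Theta(\rho^2\Delta/\delta^3)\rfloor$.

In both cases, Lemma 11 shows that a point whose last stage is blind is not an $(\varepsilon,\delta)$-SOSP. Inadmissible draws have negligible probability. For $T\ge1$, Lemma 12 therefore gives the round lower bounds
$$\Omega(Tk/K)\quad(q=1),\qquad\Omega\Big(\frac{Tqk}{p\wedge q}\Big)\quad(2\le q\le P).\tag{12}$$

*The middle term of (4).* Use $F^{(1)}$ with $q=P$, $k=k_0$ and $\lambda=c(\sqrt{\rho\varepsilon}\wedge\zeta/\sqrt P)$. Then (12) gives this term. If $T=0$, the term is $O(P/p)$ and is already covered.

*The term $NR(\gamma)$.* Use $F^{(1)}$ with $\lambda=c\gamma$ if $\gamma=\sqrt{\rho\varepsilon}$, and $F^{(2)}$ otherwise. In either case $\lambda\asymp\gamma$ and $T\asymp N$. The choice $q=1$, $k\asymp\sqrt{L/\gamma}$ gives the first term of $NR(\gamma)$. For the other two terms there are three cases.

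- Suppose $\zeta\ge C\gamma$. Take $k\asymp(\zeta/(\gamma\sqrt q))^{1/2}$. The choice $q=2$ gives $N\sqrt{\zeta/\gamma}$. The choice $q=P\wedge\lfloor c\zeta^2/\gamma^2\rfloor$ gives the third term. Taking $c$ small and then $C$ large ensures $k\ge k_0$ and $q\ge2$.
- Suppose $\zeta<C\gamma$ and $\gamma=\sqrt{\rho\varepsilon}$. Both terms are $O(N\zeta/\gamma)=O(\zeta\Delta/\varepsilon^2)$. Use $F^{(1)}$ with $q=2$, $k=k_0$ and $\lambda=c\zeta$. If $T=0$, both terms are $O(1)$.
- Suppose $\zeta<C\gamma$ and $K=1$. The first term dominates both.

The maximum of these lower bounds is within a constant factor of their sum $\mathcal R$. Finally, the dimension $TM(D+D_0)$ is polynomial in $\Xi$, and hence in the parameters listed in the theorem. ∎
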